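# Precision: from Reals Back to Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-sensitive lower bounds for sequence models come from communication complexity, and they charge for every bit of precision. Lower bounds that tolerate real numbers come from VC dimension, and they handle a single exchange of messages. We connect the two methods. Suppose that players with independent inputs write $T$ real numbers, each a rational function of degree at most $D$ of the earlier ones, and that the last number is close to the answer bit. We prove that they can instead write $\mathrm{poly}(T,\log D)$ bits, speaking in the same order, and obtain the answer with high probability. The coefficients may be arbitrary reals.

It follows that, for state-space models, masked or full linear attention, and softmax attention over a frozen cache, communication lower bounds under product distributions pay only for the *logarithm* of the number of bits of precision. For layers built from arithmetic and ReLU, over a rational embedding, they hold with arbitrary real weights and infinite precision.

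We apply this to $k$-fold indexing. One constant-size RNN layer solves it. Small state-space models and linear-attention transformers need exactly $k+1$ layers, even when $k$ grows polynomially with the input length.

## 1 Introduction

Function composition has become the standard test of how a sequence model uses its depth. Peng et al. (2024) proved that it is hard for one-layer transformers. Sanford et al. (2024) showed that linear attention needs about $k$ layers to follow $k$ pointers, and Zubić et al. (2026) obtained a similar bound for state-space models (SSMs). Chen et al. (2025) treated masked softmax transformers of any constant depth.

These proofs distribute the input among players, who simulate the model by sending each other its internal numbers. A number with $p$ bits costs $p$ bits of communication. For instance, the bound of Zubić et al. for $L$ layers of dimension $d$ and $L+3$ tables of size $N$ is $d^2p=\Omega(N/L^3)$. It says nothing once $p$ reaches $N$.

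A second line of work removes the dependence on $p$ by using VC dimension. Kozachinskiy et al. (2025) did this for one-layer transformers. Kozachinskiy, Opazo and Urrutia (2026) extended it to other architectures through the *indexing* task. When the index comes last, they rule out any constant number of small recurrent layers. When it comes first, they show that an RNN needs one layer while SSMs and attention need two. Each of these arguments concerns one exchange of real messages. The authors note that the multi-layer technique of Chen et al. needs bounded precision because it rests on communication complexity.

Does a communication argument with many rounds really need bounded precision? One real number can hold a player's entire input. Another player can transform it and send it back, and the first can then cancel the part she knows to expose digits at any depth. We show that, for independent inputs, such manipulations save no rounds and give at most a polynomial saving in communication.

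**Our results.** In *$k$-fold indexing*, the input is an index followed by $k$ tables of size $N$, and the goal is to pass the index through all the tables. The case $k=1$ is the left-hand indexing task of Kozachinskiy, Opazo and Urrutia.

- **Real protocols can be made Boolean** (Theorem 7). Under any product distribution, a protocol with $T$ real messages of degree $D$ can be simulated with error $\varepsilon$ using $O(T^4(T+\log(D/\varepsilon)))$ bits. The order of speaking is preserved, for any number of players and rounds.

- **Precision counts only logarithmically** (Theorem 11). A stack of SSM, linear-attention and softmax read-out layers that works with $P$ bits of precision yields a Boolean protocol with one round per layer, whose cost grows as $\log P$. For layers built from arithmetic and ReLU, over a rational embedding, no assumption on precision is needed (Proposition 12).

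- **An exact depth hierarchy, up to polynomial depth** (Theorem 15). Small SSMs and linear-attention transformers need exactly $k+1$ layers for $k$-fold indexing, while one RNN layer suffices. Thus the gap of one layer versus two becomes one layer versus $n^{\Omega(1)}$.

The simulation does not round the real messages. It represents the whole transcript by a long vector of monomials, in coordinates where this vector is evenly spread over all directions. Independence forces the vector to remain almost evenly spread, within the dimensions still available, when the next speaker's input is fixed. A dimension count then shows that a rough description of the vector is enough for her to continue.

| Result | Layers | Embedding | Precision | Number of tables $k$ |
|---|---|---|---|---|
| Zubić et al. | SSM | any | $N^{0.99}$ bits | polynomial |
| Kozachinskiy, Opazo, Urrutia | SSM, attention | any | infinite | $1$ |
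| Theorem 15c | SSM, linear attention, read-out | any | $2^{N^{0.99}}$ bits | polynomial |
| Theorem 15d | SSM, linear attention (algebraic) | rational | infinite | polynomial |
| Theorem 15e | the same, causal | any | infinite | constant |

*Table 1: Regimes of the lower bounds for $N^{o(1)}$-size layers. The first row rules out $k-3$ layers, and the others rule out $k$ layers.*

We do not settle the open problem of infinite-precision lower bounds for general multi-layer softmax transformers. Section 6 explains what is missing.

### 1.1 Further related work

For a single message, VC dimension characterizes communication under product distributions (Kremer et al., 1999). Theorem 7 can be viewed as an interactive counterpart of the upper bound in that result. Other models of real communication are different in nature. Abelson (1980) studies exact computation of smooth functions of real inputs, while in the game of Krajíček (1998) the players see only outcomes of comparisons.

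Other separations between SSMs and RNNs assume $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Merrill et al., 2024) or finite precision (Shakerinava et al., 2026).

We use several classical tools: the isotropic position of Tyler (1987) and Forster (2002), the bound of Welch (1974), and the "pretty good measurement" of Hausladen and Wootters (1994). Rational approximation of ReLU goes back to Newman (1964) and was applied to neural networks by Telgarsky (2017).

## 2 Preliminaries

Logarithms are binary, and $[N]=\{1,\dots,N\}$. The parameters $N,P,s,\tau$ are integers that are at least $2$. For a symmetric matrix, $\|\cdot\|_1$ denotes the sum of the absolute values of its eigenvalues.

### 2.1 Polynomials and rational maps

A rational map has *degree at most $g$* if it is written as $(f_1,\dots,f_a)/f_0$ with polynomials $f_i$ of degree at most $g$. It is *defined* where $f_0\neq0$. Degree bounds multiply under composition and add under concatenation. In both cases the result is defined wherever its ingredients are.

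A family of subsets of $\mathbb R^t$ has *complexity at most $C$*, where $C\ge1$, if membership in all of them is determined by the signs of at most $2^C$ polynomials of degree at most $2^C$.

**Theorem 1** (see Matoušek, 2002, Section 6.2). *Any $M$ polynomials of degree at most $g\ge1$ in $t$ variables have at most $(50gM)^t$ sign patterns in $\{-,0,+\}^M$.*

**Theorem 2** (Basu et al., 1996).

*a) Consider a finite system of strict polynomial inequalities in $t$ variables, of degree at most $g\ge2$, with $\tau$-bit integer coefficients. If it has a real solution, it has a rational solution with $\tau g^{O(t)}$ bits.*

*b) A coordinate projection of a subset of $\mathbb R^t$ of complexity $C$ has complexity $O(t^2C)$.*

### 2.2 Attention, RNNs, SSMs

A *circuit* is a straight-line program with arbitrary real constants, the operations $+,-,\times,/$, and the *activations* ReLU, square root, exp, softplus and sine. Sigmoid, ELU, SiLU and LayerNorm all have small circuits.

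A *layer* maps $(x_1,\dots,x_n)\in(\mathbb R^d)^n$ to $(y_1,\dots,y_n)\in(\mathbb R^d)^n$. In the next definition, $A,B,\varphi$ are circuits, and $q_j,\kappa_j,w_j\in\mathbb R^d$ are computed from $x_j$ by a circuit.

**Definition 3.** A layer is *summarizable* if it has one of the following forms.

- An *SSM layer* starts from a fixed $h_0\in\mathbb R^d$ and computes
$$h_j=A(x_j)h_{j-1}+B(x_j),\qquad y_j=\varphi(x_j,h_j).$$
It may also scan from right to left.

- A *linear-attention layer* computes
$$a_j=\frac{\sum_i w_i\langle \kappa_i,q_j\rangle}{\sum_i\langle \kappa_i,q_j\rangle},\qquad y_j=\varphi(x_j,a_j).$$
The sums run over $i\le j$ (causal attention) or over all $i$ (full attention).

- A *read-out layer* sets $y_j=x_j$ for $j<n$ and
$$y_n=\varphi\left(x_n,\ \frac{\sum_i w_i\exp\langle \kappa_i,q_n\rangle}{\sum_i\exp\langle \kappa_i,q_n\rangle}\right).$$

The *size* of a layer is $d$ plus the number of gates and constants in its circuits. An SSM or linear-attention layer is *algebraic* if ReLU is its only activation. It is *causal* if it is a left-to-right SSM or uses causal attention.

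Read-out layers model a final softmax layer, as well as repeated attention to one frozen cache, as in Sun et al. (2024).

An *RNN layer* computes $h_j=\mathcal N_1(x_j,h_{j-1})$ and $y_j=\mathcal N_2(x_j,h_j)$, where $h_0=0$ and $\mathcal N_1,\mathcal N_2$ are ReLU networks.

### 2.3 Tasks and precision

A *task* is a function $f\colon\Sigma_1\times\dots\times\Sigma_n\to\{0,1\}$ on finite alphabets. An *embedding* assigns a vector of $\mathbb R^d$ to every pair of a symbol and a position. After the layers are applied, a $2\times d$ matrix turns the last vector into two scores. The layers *solve* $f$ if the score of the correct bit is strictly larger on every input. This is the infinite-precision notion of Kozachinskiy, Opazo and Urrutia.

To measure precision, we give each activation a *range*:

| ReLU, softplus | square root | exp | sine |
|---|---|---|---|
| $[-2^P,2^P]$ | $[0,2^P]$ | $[-2^P,P]$ | $[-P,P]$ |

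**Definition 4.** The layers solve $f$ *with precision $P$* if the following holds on every input, whatever errors of magnitude at most $2^{-P}$ are added to the outputs of activations. No division by zero occurs, every activation receives an argument in its range, and the correct score exceeds the other by an amount in $[2^{-P},2^P]$.

Weights and embeddings are still arbitrary reals, and arithmetic is exact. Rounding is treated as an error to be tolerated, so a model cannot use it as an operation.

**Lemma 5.** *Each activation is approximated on its range, within $2^{-P}$, by a rational function of degree $P^{O(1)}$ that is defined on that range. The same holds for $\mathbf 1[\xi>0]$ on $2^{-P}\le|\xi|\le2^P$.*

*Proof.* Following Newman, put $Q=P+1$ and
$$h(\xi)=\prod_{j=-Q}^{Q}(\xi+2^j)^{2Q+2},\qquad S(\xi)=\frac{h(\xi)-h(-\xi)}{h(\xi)+h(-\xi)}.$$
The denominator is positive, $S$ is odd, and $|S|\le1$. For $2^{-Q}\le\xi\le2^Q$, all ratios $|2^j-\xi|/(2^j+\xi)$ are at most $1$, and one of them is at most $1/3$. Hence $|S(\xi)-1|\le4^{-Q}$, and $(1+S)/2$ approximates the step function.

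It also follows that $\xi S(\xi)$ is within $2^{-P}$ of $|\xi|$ for $|\xi|\le2^Q$. This handles ReLU. It handles the square root too, because $\xi S(\xi)$ is a rational function of $\xi^2$.

The other three activations are analytic in the strip $|\mathrm{Im}\,\xi|\le1$, with at most exponential growth. We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). It says that a function analytic and bounded by $M$ in the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$ is, on $[-1,1]$, within $2M\varrho^{-g}/(\varrho-1)$ of a polynomial of degree $g$. Rescale and take $\varrho=1+1/(5P)$. This gives polynomials of degree $O(P^2)$ with error $2^{-5P}$ on $[-5P,5P]$, which handles sine.

For exp and softplus, first clip the argument to $[-4P,4P]$ using two ReLUs. For softplus, also add $\mathrm{ReLU}(\xi-4P)$ to the result. This changes the function on its range by at most $e^{-4P}$. Now replace these ReLUs by their approximations with parameter $10P$, and compose with the polynomial. ∎

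## 3 Rational Protocols: Bits Suffice

**Definition 6.** A *rational protocol* of length $T$ and degree $D\ge1$ has players with inputs $z_1,\dots,z_r$ from finite sets, and a speaking order $\pi\colon[T]\to[r]$. At step $t$, player $\pi(t)$ writes on a blackboard the number
$$m_t=\frac{a_t(m_1,\dots,m_{t-1})}{b_t(m_1,\dots,m_{t-1})}.$$
Here $a_t,b_t$ are real polynomials of degree at most $D$ that depend arbitrarily on her input, and the denominator is nonzero in every execution. The protocol *computes* a Boolean function $f$ if $|m_T-f(z_1,\dots,z_r)|\le1/3$ on every input.

A *Boolean protocol* is a deterministic blackboard protocol whose messages are bit strings of fixed lengths.

**Theorem 7.** *Let a rational protocol of length $T$ and degree $D$ compute $f$. For every product distribution on the inputs and every $\varepsilon\in(0,1/2)$, there is a Boolean protocol with the same speaking order that uses*
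$$O\big(T^4(T+\log(D/\varepsilon))\big)$$
*bits and whose last message equals $f$ with probability at least $1-\varepsilon$.*

We need two lemmas. The first is the theorem of Tyler and Forster, whose proof we include for completeness.

**Lemma 8.** *Let $\psi$ be a nonzero random vector in $\mathbb R^K$ that lies in each proper subspace with probability $0$. Then, for some invertible matrix $G$, the unit vector $v=G\psi/|G\psi|$ satisfies $\mathbb E\,vv^\top=I/K$.*

*Proof.* We may assume $|\psi|=1$. Consider $\Phi(S)=\mathbb E\ln(\psi^\top S\psi)$ on positive definite matrices of determinant $1$. By compactness of the sphere, there is $c\in(0,1)$ such that $\Pr[|\langle\psi,e\rangle|<c]\le1/(2K)$ for every unit vector $e$.

Let $\lambda\ge1$ be the largest eigenvalue of $S$. We always have $\psi^\top S\psi\ge\lambda^{-(K-1)}$. With probability at least $1-1/(2K)$, we also have $\psi^\top S\psi\ge c^2\lambda$. So $\Phi(S)\ge\frac12\ln\lambda+2\ln c$, and $\Phi$ attains its minimum at some $S$.

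Put $G=S^{1/2}$. For a symmetric $H$ of trace $0$, differentiating $\Phi(Ge^{\theta H}G)$ at $\theta=0$ gives $\mathbb E\,v^\top Hv=0$. Thus $\mathbb E\,vv^\top$ is a multiple of $I$, and its trace is $1$. ∎

The second lemma is the core of the simulation. It says that a player who knows $X$ and an approximation to $v$ can compute an approximation to $u$.

**Lemma 9.** *Let $X,Y$ be independent, and let $v=v(X,Y)\in\mathbb R^{K_1K_2}$ and $u=u(X,Y)$ be unit vectors. Suppose that, for some $\delta>0$:*

1. *$\mathbb E\,vv^\top=I/(K_1K_2)$;*
2. *for each $y$, the vectors $v(x,y)$ span at most $(1+\delta)K_1$ dimensions;*
3. *for each $x$, the vectors $v(x,y)\otimes u(x,y)$ span at most $(1+\delta)K_2$ dimensions.*

*Then there are linear maps $\Lambda_x$ between spaces of symmetric matrices that do not increase $\|\cdot\|_1$ and satisfy*
$$\mathbb E\,\|\Lambda_X(vv^\top)-uu^\top\|_1\le5\sqrt\delta.$$

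*Proof.* Let $\rho_x=\mathbb E_Y\,v(x,Y)v(x,Y)^\top$, so that $\operatorname{tr}\rho_x=1$. Let $Q_y$ be the orthogonal projection onto the span in condition 2. Then $v(x,y)v(x,y)^\top\preceq Q_y$. Using independence in the third step, we get
$$\mathbb E\operatorname{tr}\rho_X^2=\mathbb E\,v^\top\rho_Xv\le\mathbb E\operatorname{tr}(\rho_XQ_Y)=\frac{\mathbb E\operatorname{tr}Q_Y}{K_1K_2}\le\frac{1+\delta}{K_2}.\tag{1}$$

Fix $x$ and write $\rho=\rho_x$. Negative powers of $\rho$ are taken on its image and are zero on its kernel. Let $Y'$ be an independent copy of $Y$, and put $v'=v(x,Y')$ and $u'=u(x,Y')$. Define
$$\Lambda_x(\sigma)=\mathbb E_{Y'}\Big[\big(v'^\top\rho^{-1/2}\sigma\rho^{-1/2}v'\big)\,u'u'^\top\Big].$$
If $\sigma\succeq0$, then $\Lambda_x(\sigma)\succeq0$, and its trace is $\operatorname{tr}(\sigma\rho^{-1/2}\rho\rho^{-1/2})\le\operatorname{tr}\sigma$. Splitting a symmetric matrix into its positive and negative parts shows that $\Lambda_x$ does not increase $\|\cdot\|_1$.

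Put $w=(\rho^{-1/4}v)\otimes u$ and $M=\mathbb E_Y\,ww^\top$. By condition 3, $M$ has rank at most $(1+\delta)K_2$. Its trace is $\operatorname{tr}\rho^{1/2}$. Cauchy–Schwarz for the eigenvalues of $M$, which is the Welch bound, gives
$$\mathbb E_Y\,u^\top\Lambda_x(vv^\top)u=\mathbb E_{Y,Y'}\,(v^\top\rho^{-1/2}v')^2\langle u,u'\rangle^2=\operatorname{tr}M^2\ge\frac{(\operatorname{tr}\rho^{1/2})^2}{(1+\delta)K_2}.$$
By Hölder's inequality, $1=(\operatorname{tr}\rho)^3\le(\operatorname{tr}\rho^{1/2})^2\operatorname{tr}\rho^2$. Averaging over $X$ and using Jensen's inequality and (1), we obtain
$$\mathbb E\,u^\top\Lambda_X(vv^\top)u\ge\frac1{(1+\delta)K_2\,\mathbb E\operatorname{tr}\rho_X^2}\ge\frac1{(1+\delta)^2}\ge1-2\delta.\tag{2}$$

Finally, let $\sigma=\sum_i\lambda_ie_ie_i^\top$ be the spectral decomposition of a positive semidefinite matrix of trace at most $1$, and let $\beta=1-u^\top\sigma u$. Since $\|ee^\top-uu^\top\|_1=2\sqrt{1-\langle e,u\rangle^2}$ for unit vectors,
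$$\|\sigma-uu^\top\|_1\le2\sum_i\lambda_i\sqrt{1-\langle e_i,u\rangle^2}+\Big(1-\sum_i\lambda_i\Big)\le2\sqrt\beta+\beta\le3\sqrt\beta.$$
Apply this to $\sigma=\Lambda_X(vv^\top)$. By (2), the expected distance is at most $3\sqrt{2\delta}\le5\sqrt\delta$. ∎

*Proof of Theorem 7.* Set
$$\delta=\Big(\frac{\varepsilon}{220\cdot2^T}\Big)^2,\qquad R=\Big\lceil\frac{12DT}{\delta}\Big\rceil.$$

**Adding noise.** At each step, let the speaker add to her message an independent number, uniform in $[-\eta,\eta]$. There are finitely many inputs. So, for small enough $\eta$, all denominators stay nonzero and $|m_T-f|\le0.4$ in every execution.

We regard the noise as part of the speaker's input. The inputs remain independent, and the messages still have degree at most $D$. Moreover, $(m_1,\dots,m_t)$ now has a density for every $t$.

**States.** For $0\le t<T$, let $\psi_t$ be the vector of all monomials in $m_1,\dots,m_t$ whose degree in each $m_j$ is less than $R^{2T-t-j}$. A nonzero polynomial vanishes on the transcript with probability $0$. Hence Lemma 8 turns $\psi_t$ into a unit vector $v_t$ for which $\mathbb E\,v_tv_t^\top$ is a multiple of the identity. In particular, we take $v_0=1$. For the last step, define
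$$v_T=\frac{(1,m_T)}{\sqrt{1+m_T^2}}.$$

**Counting dimensions.** Fix $t<T$. Let $X$ be the input of player $\pi(t+1)$, and let $Y$ be the tuple of the other inputs. Write $E_j=R^{2T-t-j}$ for $j\le t+1$. Let $K_1$ be the product of $E_j$ over the steps $j\le t$ of this player, and $K_2$ the product over the remaining $j\le t$. We claim that Lemma 9 applies to $v=v_t$ and $u=v_{t+1}$. Condition 1 holds by construction.

Both $v$ and $v\otimes u$ are scalar multiples of fixed vectors of polynomials in the messages, with degree at most $(1+1/R)E_j$ in each $m_j$. For condition 2, take the vector for $v$ and fix $Y$. For condition 3, take the vector for $v\otimes u$ and fix $X$.

In either case, eliminate the messages of the fixed players, from the latest to the earliest. To eliminate $m_j$, substitute $a_j/b_j$ and multiply the whole vector by $b_j^{d_j}$, where $d_j$ denotes the degree in $m_j$ after all later messages have been dealt with. On actual transcripts, this only multiplies the vector by a nonzero scalar. It raises the degree in each earlier variable by at most $Dd_j$. Thus, for every $j$,
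$$d_j\le(1+1/R)E_j+D\sum_{i>j}d_i.$$
Downward induction gives $d_j\le(1+5D/R)E_j\le2E_j$, because $\sum_{i>j}2E_i\le4E_j/R$.

Let $J$ index the variables that remain. Then $J\subseteq[t]$, since $m_{t+1}$ is absent in the first case and eliminated in the second. The resulting vector is a fixed linear image of a vector of monomials in these variables. As $E_j\ge R$, the number of monomials is at most
$$\prod_{j\in J}(d_j+1)\le(1+6D/R)^T\prod_{j\in J}E_j\le(1+\delta)\prod_{j\in J}E_j.$$
This proves conditions 2 and 3. Denote the maps supplied by Lemma 9 by $\Lambda^t_x$.

**Describing a state.** For $1\le t<T$, the dimension $K$ of $v_t$ is at most $R^{2T^2}$. The entries of $v_tv_t^\top$ are rational functions of $m_1,\dots,m_t$ of degree at most $2TR^{2T}$, with a positive denominator.

Compare each entry with all multiples of $\delta/K^2$ in $[-1,1]$. By Theorem 1, these comparisons have $2^{O(T^3\log R)}$ possible joint outcomes. Two matrices with the same outcome differ by at most $\delta/K^2$ in each entry, and hence by at most $\delta$ in $\|\cdot\|_1$. Choose one matrix for each outcome. We get a set $\mathcal M_t$ of size $2^{O(T^3\log R)}$ that approximates every value of $v_tv_t^\top$ within $\delta$.

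**The Boolean protocol.** Start with $\sigma_0=1$. At step $t+1<T$, the speaker computes $\Lambda^t_X(\sigma_t)$ from her input $X$ and announces the nearest element $\sigma_{t+1}$ of $\mathcal M_{t+1}$.

Let $e_t=\mathbb E\|\sigma_t-v_tv_t^\top\|_1$. By Lemma 9, the matrix she computes is at expected distance at most $e_t+5\sqrt\delta$ from $v_{t+1}v_{t+1}^\top$. Passing to the nearest element at most doubles this distance and adds $\delta$. Hence $e_{t+1}\le2e_t+11\sqrt\delta$, and $e_t\le11(2^t-1)\sqrt\delta$.

The last speaker computes $\Lambda_X^{T-1}(\sigma_{T-1})$ and announces $1$ if its lower right entry exceeds $0.2$. Otherwise she announces $0$. The corresponding entry of $v_Tv_T^\top$ is $m_T^2/(1+m_T^2)$, which is below $0.14$ if $f=0$ and above $0.26$ if $f=1$. By Markov's inequality, she errs with probability at most $20\cdot11\cdot2^T\sqrt\delta=\varepsilon$.

Fixing the best value of the noise makes the protocol deterministic. It uses $O(T^4\log R)$ bits, and $\log R=O(T+\log(D/\varepsilon))$. ∎

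**Remark 10.** Independence cannot be dropped. The sign of an inner product of two 3-dimensional vectors with $b$-bit integer entries has randomized communication complexity $\Omega(b)$ (Hatami et al., 2020). By Lemma 5, it has a rational protocol of length $O(1)$ and degree $b^{O(1)}$.

## 4 From Layers to Protocols

**Theorem 11.** *Let $L$ summarizable layers of size at most $s$ solve a task of length $n$ with precision $P$. Cut the input into $r$ consecutive blocks, one per player, and let the blocks be independently distributed. Then the task has a Boolean protocol with error at most $\varepsilon$ that uses*
$$O\big((rLs^2)^5\log(nP/\varepsilon)\big)$$
*bits. It consists of $L$ rounds, in each of which the players speak from the last to the first. After these rounds, the last player announces the answer.*

*Proof.* Replace every activation by its approximation from Lemma 5. By induction over the gates, the resulting execution is one of those allowed in Definition 4. So it is always defined, and its scores have the required gap. Each circuit has become a rational map of degree $\Delta=P^{O(s)}$.

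We describe a rational protocol. Before round $\ell$, every player knows the inputs to layer $\ell$ on her block. She then writes a summary of the block:

- for an SSM layer, the affine map by which the block transforms the state;
- for a linear-attention layer, the sums $\sum w_i\kappa_i^\top$ and $\sum\kappa_i$ over the block;
- for a read-out layer, the sums $\sum w_i\exp\langle\kappa_i,q_n\rangle$ and $\sum\exp\langle\kappa_i,q_n\rangle$ over the block, with exp replaced by its approximation. The last player opens this round by writing $q_n$.

From the summaries, every player obtains the outputs of the layer on her block. After round $L$, the last player applies the approximate step function to the difference of the scores and writes the result. It is within $2^{-P}\le1/3$ of the answer. The length of the protocol is $T=O(rLs^2)$.

For a fixed input, a player's computation is a composition of $O(L)$ stages, each of which retains its arguments, including the blackboard. A stage is either a polynomial map of degree $O(n)$, such as a scan or a sum, or the application of one rational map of degree $\Delta^{O(1)}$ at up to $n$ positions. So each stage has degree $(n\Delta)^{O(1)}$, and the degree $D$ of the protocol satisfies
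$$\log D=O\big(L(\log n+s\log P)\big).\tag{3}$$
All denominators are nonzero in actual executions. It remains to apply Theorem 7. ∎

Because the dependence on $P$ is logarithmic, we can afford the exponential precision that real algebraic geometry provides.

**Proposition 12.** *Let $L$ algebraic layers of size at most $s$, with arbitrary real weights, solve a task of length $n$ with infinite precision. Suppose that the coordinates of the embedding are $\tau$-bit rationals. Then the weights can be changed so that the layers solve the task with precision $P$, where*
$$\log P=O\big(L^2s(s+\log n)+\log\tau\big).$$

*Proof.* Let $\theta\in\mathbb R^W$ list all constants, including initial states and the output matrix, so $W=O(Ls)$. By continuity, the values of $\theta$ that solve the task form an open set.

Fix an input and a linear branch for every ReLU. Every value in the computation, including the difference of the scores, becomes a ratio of integer polynomials in $\theta$. As in (3), their degrees are at most $D_0=(n2^s)^{O(L)}$.

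We can also take $D_0$ so that their coefficients have at most $\tau D_0$ bits. To see this, track the maximum of the degree and the logarithm of the sum of absolute values of the coefficients. Up to a constant factor, this quantity multiplies under composition and adds under concatenation. It is $O(1)$ for a gate, $O(n\log(2d))$ for a scan, and $O(nd\tau)$ for the embedded input.

Altogether, finitely many nonzero polynomials arise. Choose a solution $\theta$ at which none of them vanishes. By Theorem 2a, there is a rational $\theta'$ with $\tau D_0^{O(W)}$ bits at which all of them have the same signs as at $\theta$. By induction over the gates, every value has the same sign under $\theta'$ as under $\theta$. Hence $\theta'$ solves the task.

Under $\theta'$, all values are rationals with at most $B=\tau D_0^{O(W)}$ bits. So all nonzero values have magnitude in $[2^{-B},2^B]$. If the arguments of a gate have errors at most $\beta\le2^{-B-1}$, its perturbed output has error at most $2^{3B+2}\beta+2^{-P}$. The entire computation has $G=O(Lns^2)$ gates. For $P=20BG$, all errors stay below $2^{-B-1}$, and Definition 4 is satisfied. ∎

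As a first application, consider *binary relation composition*. Two Boolean $m\times m$ matrices $U,V$ are given row by row, with token $(i,j)$ holding $U_{ij}$ and $V_{ij}$. This token must output $\bigvee_a U_{ia}\wedge V_{aj}$. The task was proposed by Kozachinskiy et al. (2025) as hard for constant-depth transformers. For summarizable layers, it is hard even at polynomial depth.

**Corollary 13.** *If $L$ summarizable layers of size at most $s$ compute the last entry of the composition with precision $P$, then $(Ls^2)^5\log(mP)=\Omega(\sqrt m)$.*

*Proof.* Give the last row to one player and the other rows to another. Set all entries to zero except $U_{ma}$ and $V_{am}$ for $a<m$. The task becomes set intersection. For some product distribution and some constant error, it requires $\Omega(\sqrt m)$ bits (Babai et al., 1986). Apply Theorem 11. ∎

## 5 Iterated Indexing: RNNs Prevail at Every Depth

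The input to *$k$-fold indexing* consists of an index $p_0\in[N]$, tables $z_1,\dots,z_{k-1}\colon[N]\to[N]$ and $z_k\colon[N]\to\{0,1\}$, and an end token. They are given in this order, with one token per table entry, so $n=kN+2$. The answer is $p_k$, where $p_j=z_j(p_{j-1})$.

We give the index to player $0$, table $z_j$ to player $j$, and the end token to player $k+1$. The following is a standard pointer-chasing bound in the style of Nisan and Wigderson (1993) and Yehudayoff (2020).

**Lemma 14.** *Consider a Boolean protocol with $c$ bits and $k$ rounds, in each of which the players speak from the last to the first. On uniform inputs, any function of its transcript equals $p_k$ with probability at most $\frac12+k\sqrt{c'/N}$, where $c'=c+k\lceil\log N\rceil$.*

*Proof.* In round $j$, let player $j-1$ also announce $p_{j-1}$. She knows it from her input and the previous announcement. The transcript now has at most $c'$ bits. Conditioned on any prefix of it, the inputs are independent, and the distribution of a player's input changes only when she speaks.

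Let $\Pi_j$ be the transcript of the first $j$ rounds. Let $\delta_j$ be the expected total variation distance between the distribution of $p_j$ given $\Pi_j$ and the uniform distribution. Then $\delta_0=0$.

Fix $j\ge1$, and let $\Pi'$ be the transcript up to and including the message of player $j$ in round $j$. Player $j-1$ is silent between $\Pi_{j-1}$ and $\Pi'$. So $p_{j-1}$ has the same distribution given either of them. Player $j$ is silent between $\Pi'$ and $\Pi_j$. So $z_j$ has the same distribution given either of these.

Let $\alpha(\Pi',a)\in[0,1]$ be the distance from uniform of $z_j(a)$ given $\Pi'$. Since $\Pi_j$ contains $p_{j-1}$,
$$\delta_j=\mathbb E\,\alpha(\Pi',p_{j-1})\le\delta_{j-1}+\frac1N\sum_a\mathbb E\,\alpha(\Pi',a).$$
The entries of $z_j$ are independent, so their mutual informations with $\Pi'$ sum to at most $c'$. By Pinsker's inequality, the last term is at most $\sqrt{c'/N}$. Hence $\delta_k\le k\sqrt{c'/N}$. ∎

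**Theorem 15.** *The following holds for $k$-fold indexing.*

*a) One RNN layer of size $O(1)$ solves it, using integers with $O(\log N)$ bits.*

*b) It is solved by $k+1$ algebraic layers of size $O(1)$. These can be SSM, causal linear-attention or full linear-attention layers.*

*c) If at most $k$ summarizable layers of size at most $s$ solve it with precision $P$, then*
$$k^{12}s^{10}\log(NP)=\Omega(N).$$

*d) If at most $k$ algebraic layers of size at most $s$ solve it with infinite precision, using arbitrary real weights and a $\tau$-bit rational embedding, then*
$$(ks\log N)^{O(1)}\log\tau=\Omega(N).$$

*e) If at most $k$ causal algebraic layers of size at most $s$ solve it with infinite precision, using arbitrary real weights and an arbitrary real embedding, then*
$$(ks\log N)^{O(k)}\ge N.$$

For example, take $k=\lfloor N^{1/24}\rfloor$. By item c), any $L$ summarizable layers that solve the task satisfy $L+s+\log P=\Omega(n^{1/25})$.

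*Proof.*

**a)** Embed each token as a triple $(a,w,e)$. The index becomes $(0,p_0,1)$, entry $a$ of a table $z$ becomes $(a,z(a),\mathbf 1[a=N])$, and the end token becomes $(0,0,0)$. From the state $(p,c)$, compute
$$c'=c+\mathrm{ReLU}(w-N|p-a|).$$
The new state is $(c',0)$ if $e=1$, and $(p,c')$ otherwise. All these values lie in $[0,N]$, so the selection takes $O(1)$ ReLUs. After table $z_j$ the state is $(p_j,0)$. The scores $1/2$ and $p$ give the answer.

**b)** We use the construction of Zubić et al. Besides its position, table number, address and value, each token has a register. Initially this register holds $p_0$ in the first token and $0$ elsewhere.

Each layer sums the registers. An SSM does this with $A=I$. Linear attention with constant keys and queries computes their average, which is then multiplied by the number of terms.

Inductively, layer $j$ delivers $p_{j-1}$ to all tokens of table $z_j$. The token with address $p_{j-1}$ puts its value $p_j$ in its register, and every other token puts $0$. This uses the same kind of test as in a). Layer $k+1$ delivers $p_k$ to the end token.

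**c)** Apply Theorem 11 with $r=k+2$ and $\varepsilon=1/4$, adding empty rounds if necessary. We get a protocol with $O(k^{10}s^{10}\log(nP))$ bits, whose answer is announced by a player with no input. Lemma 14 requires $c'\ge N/(16k^2)$. We may assume $k\le N$, so $\log n=O(\log N)$, and the claim follows.

**d)** Combine c) with Proposition 12.

**e)** Let the players exchange the summaries from the proof of Theorem 11, now computed exactly, for $k$ rounds. They write at most $T=O(k^2s^2)$ numbers.

We first note that, for each input of a player, her messages are piecewise rational in the numbers on the blackboard. The ReLUs of her block can be arranged into $O(ks)$ levels of at most $n$ gates, each level depending only on the lower ones. Once the lower branches are fixed, the arguments on a level have degree $(n2^s)^{O(k)}$. Apply Theorem 1 level by level. For some $\gamma=(ks\log N)^{O(1)}$, we get at most $2^\gamma$ pieces, which form a family of complexity at most $\gamma$. On each piece, her messages are a rational map of degree at most $2^\gamma$. The same holds for the final scores. Any condition that involves a division by zero is regarded as false.

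Let $X_j$ list the numbers written by players $0,\dots,j$ in rounds $1,\dots,j$. A *$j$-cover* is a family of sets $S_v$, one for each possible value $v$ of $p_j$, with two properties:

- $X_j\in S_{p_j}$ on every input;
- no point belongs to more than half of the sets.

Comparing the two scores gives a $k$-cover of complexity $O(\gamma)$. There is no $0$-cover, because $X_0$ is the empty list. It therefore suffices to prove the following step. Suppose that a $j$-cover has complexity $C$, and that
$$M:=(50N4^C)^T\le2^{N/2-1}.\tag{4}$$
Then there is a $(j-1)$-cover of complexity $(ks\log N)^{O(1)}C$. Indeed, (4) must then fail within $k$ steps, which gives the claimed bound.

By causality, $X_j=(X_{j-1},g,F_{z_j}(X_{j-1}))$. Here $g$ lists the round-$j$ messages of the players before $j$, and $F_{z_j}$ gives the messages of player $j$. None of $X_{j-1}$, $g$, $p_{j-1}$ depends on $z_j$.

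Call a set of tables a *small box* if it is defined by restricting each entry to a subset of values, and it contains at most a $2^{-N/2}$ fraction of all tables. There are at most $2^{N^2}$ small boxes. By (4), any $M$ of them cover at most half of the tables. A random choice and a union bound thus give a set $\mathcal Z$ of at most $MN^2+1$ tables that no $M$ small boxes cover. For $p\in[N]$, define
$$S'_p=\big\{X:\ \exists g\ \ \forall z\in\mathcal Z\ \ (X,g,F_z(X))\in S_{z(p)}\big\}.$$
The actual value of $g$ shows that $X_{j-1}\in S'_{p_{j-1}}$. By Theorem 2b, the family has complexity
$$O\big(T^2(C+\gamma+\log|\mathcal Z|)+\log N\big)\le(ks\log N)^{O(1)}C.$$

Suppose that some $X$ belongs to $S'_p$ for all $p$ in a set $J$ with $|J|>N/2$, and choose witnesses $g_p$. For a real vector $a$, the set
$$\beta(a)=\{z:\ (X,g_p,a)\in S_{z(p)}\text{ for all }p\in J\}$$
is a small box, since each entry in $J$ is restricted to at most half of its values. This box is determined by the signs of at most $N2^C$ polynomials in $a$ of degree at most $2^C$. By Theorem 1, there are at most $M$ different sets $\beta(a)$. But each $z\in\mathcal Z$ lies in $\beta(F_z(X))$, contrary to the choice of $\mathcal Z$. So the sets $S'_p$ form a $(j-1)$-cover. ∎

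**Remark 16.** The logarithmic dependence on $P$ in item c) is optimal for our set of activations. Let $k=1$. One SSM layer can collect $\xi=\sum_az_1(a)4^{-a}$ and $4^{p_0-1}$ in its state. The value $\sin(2\pi\,4^{p_0-1}\xi)$ is at most $1/2$ if $z_1(p_0)=0$, and at least $\sqrt3/2$ otherwise. So one layer of size $O(1)$ solves the task with precision $P=2^{O(N)}$.

## 6 Conclusion

For independent inputs, low-degree real messages can be replaced by short Boolean ones without changing who speaks when. Communication lower bounds under product distributions therefore apply to SSMs and linear attention with exponentially many bits of precision, and with infinite precision for algebraic layers over a rational embedding. For iterated indexing this determines the exact number of layers, and it gives an unconditional polynomial gap in depth between linear and nonlinear recurrences.

Two questions remain. The first concerns general multi-layer softmax transformers. The argument of Chen et al. needs earlier players to forget the queries of later ones, and it needs communication nearly proportional to block length. Our simulation has neither property, since each Boolean message describes the whole transcript. The second is whether the bound at polynomial depth survives exact exponentials and arbitrary real embeddings with no condition on precision. Remark 16 shows that the answer must depend on the activations.

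## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27(2), 1980.
- L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.
- S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43(6), 1996.
- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. *FOCS*, 2025. arXiv:2412.02975.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65(4), 2002.
- H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.
- P. Hausladen, W. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Modern Optics* 41(12), 1994.
- A. Kozachinskiy, V. Opazo, F. Urrutia. Indexing: the beginning and the end. arXiv, July 2026.
- A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215, 2025.
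- J. Krajíček. Interpolation by a game. *Mathematical Logic Quarterly* 44(4), 1998.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity* 8, 1999.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22(1), 1993.
- B. Peng, S. Narayanan, C. Papadimitriou. On limitations of the transformer architecture. *COLM*, 2024.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. *ICLR*, 2026.
- Y. Sun et al. You only cache once: decoder-decoder architectures for language models. *NeurIPS*, 2024.
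- M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15(1), 1987.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20(3), 1974.
- A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.* 29(4), 2020.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. *TMLR*, 2026. arXiv:2604.14501.
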